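# Local Recovery of Success Probabilities from Online Decisions Made with SGD

Claude

*Autonomous unpublished manuscript*

## 1 Set-up

Let the outcome be binary, with the logistic Q-function

$$\mathbb E(Y|A,X)=\mu(\phi^\top\beta),\qquad \phi=((1-A)X,AX),\qquad \mu(z)=\frac1{1+e^{-z}},\tag{1.1}$$

where $X\in\mathbb R^p$ and $\beta=(\beta^0,\beta^1)\in\mathbb R^{2p}$. Write $B=(-I,I)$, $\theta=B\beta$, $u=\theta/|\theta|$ and $P=I-uu^\top$. The optimal action is $I\{X^\top u>0\}$.

A learner runs the algorithm of Chen (2019); see also Chen, Lu and Song (2021). It starts at $\hat\beta_0=0$ with a fair coin and weight $w_1=1$. For $t\ge2$ its greedy action is $G_t=I\{X_t^\top\bar\theta_{t-1}>0\}$. With probability $1-\varepsilon/2$ it takes $A_t=G_t$ and $w_t=1/(2-\varepsilon)$. Otherwise it takes $A_t=1-G_t$ and $w_t=1/\varepsilon$. It then updates

$$\hat\beta_t=\hat\beta_{t-1}+\alpha_tw_t\phi_t\{Y_t-\mu(\phi_t^\top\hat\beta_{t-1})\},\qquad \bar\theta_t=\frac1t\sum_{s=1}^tB\hat\beta_s.\tag{1.2}$$

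An observer receives the *decision log* $(X_t,A_t)_{t\le T}$ and no outcomes. **Can the observer tell how often each treatment succeeds?**

The limiting policy depends only on $u$, and so says nothing about $\beta^0$ or $|\theta|$. But the decision boundary fluctuates around its limit. The fluctuations relax at a speed set by the Hessian of the loss, which depends on the success probabilities. Under the following assumptions, we show that this determines almost every $\beta$ up to finitely many candidates in any compact set, and we find the local minimax exponent.

**A1.** *The $X_t$ are i.i.d. copies of $X=(1,\tilde X)$, where $p\ge2$ and $\tilde X$ has a smooth compactly supported density. The parameter lies in the open set $\mathcal B$ on which $\{\tilde x:(1,\tilde x)^\top\theta=0\}$ is a hyperplane meeting the set where this density is positive.*

**A2.** *The exploration rate $\varepsilon\in(0,1)$ is fixed, and $\alpha_t=\alpha_1t^{-\gamma}$ with $\alpha_1>0$ and $2/3<\gamma<1$.*

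**A3.** *The observer knows $\varepsilon$, the step sizes and the law of $X$.*

Let $\pi_a(X)$ be the limiting probability of action $a$. Define $H=\operatorname{diag}(H_0,H_1)$ and $\Sigma=\operatorname{diag}(\Sigma_0,\Sigma_1)$ by

$$H_a=\tfrac12\mathbb E[XX^\top\dot\mu(X^\top\beta^a)],\qquad \Sigma_a=\mathbb E\frac{XX^\top\dot\mu(X^\top\beta^a)}{4\pi_a(X)}.$$

The weights enter the gradient covariance squared, so this $\Sigma$ differs from the one in Chen (2019). Let $V$ solve $HV+VH=\Sigma$, and put

$$W=\frac{PB\Sigma B^\top P}{|\theta|^2},\qquad R(\tau)=\frac{PBe^{-\tau H}VB^\top P}{|\theta|^2},\quad\tau\ge0.\tag{1.3}$$

These describe the volatility and the autocovariance of the boundary's velocity. The *slice* of $u$ is the $(p+1)$-dimensional set $\{(\beta^0,\beta^0+\lambda u):\lambda>0\}$. Let $r(\beta)$ be the rank of the differential of $W$ along the slice.

Estimators are functions of the decision log. Call $a_T$ a *lower rate* on $\mathcal K$ if, for some $c>0$,

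$$\liminf_{T\to\infty}\ \inf_{\check\beta}\ \sup_{\beta\in\mathcal K}\mathbb P_\beta(|\check\beta-\beta|\ge ca_T)\ge1/4.$$

**Theorem 1.** *Assume A1–A3. For almost every $\beta^*\in\mathcal B$ there is a closed ball $\mathcal K\subset\mathcal B$ centered at $\beta^*$ such that the following hold. In (a)–(c), estimators may depend on $\mathcal K$.*

*(a) Some estimator of the whole vector $\beta$ has error $O_p(T^{-(1-\gamma)/2})$, uniformly on $\mathcal K$.*

*(b) If $r(\beta^*)\le p$, which always holds for $p\le3$, then $T^{-(1-\gamma)/2}$ is also a lower rate on $\mathcal K$.*

*(c) If $r(\beta^*)=p+1$, some estimator has error $O_p(T^{-(3-2\gamma)/10}\log T)$ uniformly on $\mathcal K$, and $T^{-(3-2\gamma)/10}$ is a lower rate.*

*(d) Any compact $\mathcal K'\subset\mathcal B$ containing $\beta^*$ has only finitely many points with the same $(u,R)$ as $\beta^*$. A set-valued estimator that uses $\mathcal K'$, but not $\mathcal K$, converges to this finite set in Hausdorff distance, in probability under $\beta^*$.*

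We do not treat $\gamma\le2/3$ or vanishing exploration.

Guo et al. (2022) estimate reward gaps from the actions of UCB and elimination learners. They take the best mean reward as known, because these learners are invariant to a common shift of the rewards. Kong, Zhang and Shen (2026) recover the optimal policy of a linear contextual bandit from its actions, and set aside the parameter as unidentifiable. Hüyük, Jarrett and van der Schaar (2022) and Petriconi, Menet and Vernade (2026) reconstruct a learner's evolving beliefs. Ramponi, Drappo and Restelli (2020) invert policy gradient updates. To our knowledge, no earlier result recovers the absolute level of a contextual bandit's rewards from one log of its actions.

The closest statistical work is Bibinger, Jirak and Reiß (2016), who estimate the volatility of an exogenous semimartingale boundary. Our lower bound refines their splitting of a discontinuous observation law into a regular and a singular part. Here the boundary is smoother, is driven by hidden binary outcomes, and affects the data that move it.

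### 1.1 The path of the learner

Constants in $\lesssim$ are uniform on compact subsets of $\mathcal B$, and $\mathcal F_t$ is the learner's history. Put

$$\nu=\frac{2(1+\gamma)}5,\qquad n_t=t^\nu,\qquad\text{so that}\quad \frac23<\nu<\min\Big(\gamma,\frac45\Big),\qquad\alpha_tn_t^{5/2}\asymp t.\tag{1.4}$$

By A1, $M(v,s)=\mathbb E[XI\{X^\top v>s\}]$ is smooth near $(u,0)$. The matrix $\Gamma(v)=\partial_vM(v,0)$ is positive semidefinite, with kernel spanned by $v$. For $v$ near $u$,

$$\mathbb P(|X^\top v|\le s)\le C_0s,\qquad \mathbb P(I\{X^\top v>0\}\ne I\{X^\top v'>0\})\asymp|v-v'|,\tag{1.5}$$

where in the second relation $v$ and $v'$ are unit vectors and $v'$ is otherwise arbitrary. Its upper bound follows from the first relation. Its lower bound follows for nearby $v'$ from $|M(v,0)-M(v',0)|\gtrsim|v-v'|$. It extends to all $v'$ because the disagreement set grows along a geodesic from $v$.

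Write $\Delta_t=\hat\beta_t-\beta$, $S_t=\sum_{s=1}^t\Delta_s$ and $u_t=\bar\theta_t/|\bar\theta_t|$. Let $L$ be the expected cross entropy under fair randomization. The weighted gradient is conditionally unbiased for $\nabla L$, so

$$\Delta_t=\Delta_{t-1}+\alpha_t\{\xi_t-\nabla L(\hat\beta_{t-1})\}=(I-\alpha_tH)\Delta_{t-1}+\alpha_t(\xi_t+\rho_t).\tag{1.6}$$

Here $|\rho_t|\lesssim|\Delta_{t-1}|^2$. The $\xi_t$ are bounded martingale differences, with conditional covariance $\Sigma+O(|\Delta_{t-1}|+|\bar\theta_{t-1}-\theta|)$. Let $\Phi_{j,t}=\prod_{s=j+1}^t(I-\alpha_sH)$.

**Lemma 1.** *For every $q<\infty$, $\|\Delta_t\|_q\lesssim\sqrt{\alpha_t}$ and $\|S_t\|_q\lesssim\sqrt t$. This remains true if $G_t$ is any function of $X_t$ and the past.*

*Proof.* Convexity and $H\succ0$ give $\Delta^\top\nabla L(\beta+\Delta)\gtrsim|\Delta|^2/(1+|\Delta|)$. Hence, for integer $q\ge1$ and $\Delta=\Delta_{t-1}$,

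$$\mathbb E(|\Delta_t|^{2q}|\mathcal F_{t-1})\le|\Delta|^{2q}-\frac{c\alpha_t|\Delta|^{2q}}{1+|\Delta|}+C\alpha_t^2|\Delta|^{2q-2}+C\alpha_t^{2q}.$$

Since $\sum\alpha_t^2<\infty$, all the moments $a_t=\mathbb E|\Delta_t|^{2q}$ are bounded in $t$.

Suppose that $0\le s<1-\gamma$ and that $\mathbb P(|\Delta_{t-1}|>t^s)$ decays faster than every power of $t$. Young's inequality then gives

$$a_t\le(1-c\alpha_tt^{-s})a_{t-1}+C\alpha_t^{q+1}t^{s(q-1)},$$

so $a_t\lesssim(\alpha_tt^s)^q$. Apply this first with $s=(1-\gamma)/2$ and then with $s=0$.

For $S_t$, unroll (1.6) and use $\alpha_j\sum_{t\ge j}|\Phi_{j,t}|\lesssim1$. Burkholder's inequality bounds the martingale part by $C\sqrt t$. The rest is at most $C\sum_{j\le t}\alpha_j\lesssim\sqrt t$. ∎

We will also use the identity

$$S_{t+i}-S_t-i\Delta_t=\sum_{j=t+1}^{t+i}(t+i-j+1)\alpha_j\{\xi_j-\nabla L(\hat\beta_{j-1})\}.\tag{1.7}$$

For $i\le1/\alpha_t$, its $L^q$ norm is $O(\alpha_ti^{3/2})$.

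### 1.2 Identification

**Lemma 2.** *On each slice, almost every point $\beta$ has two properties. The differential of $R$ along the slice is injective at every point of the slice that has the same $R$ as $\beta$. The rank $r$ is constant on the slice near $\beta$.*

*Proof.* With $u$ fixed, $\pi_0$ and $\pi_1$ are fixed. So $\tilde R=\lambda^2R$ extends analytically to all $(\beta^0,\lambda)\in\mathbb R^{p+1}$. For $\lambda>0$, the differential of $R$ is injective exactly when the $p+1$ functions of $\tau$

$$\partial_{\beta^0_1}\tilde R,\ \dots,\ \partial_{\beta^0_p}\tilde R,\qquad\lambda\partial_\lambda\tilde R-2\tilde R\tag{1.8}$$

are linearly independent. Their Gram determinant on $[0,1]$ is analytic. We show that it is nonzero at some point with $\lambda=0$.

Since $4\pi_0\pi_1=\varepsilon(2-\varepsilon)$, at $\lambda=0$ we have $H_1=H_0$ and $\Sigma_0+\Sigma_1=2H_0/\{\varepsilon(2-\varepsilon)\}$. Therefore

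$$\tilde R(\tau)=\frac{Pe^{-\tau H_0}P}{\varepsilon(2-\varepsilon)}.$$

Choose $\beta^0\ne0$ with $y:=PH_0u\ne0$. If there were no such point, we could take a unit vector $f\perp u$ and differentiate $f^\top H_0u=0$ at $\beta^0=0$ in the directions $f$ and $u$. This would give $\mathbb E(f^\top X)^2(u^\top X)^2=0$, contrary to A1.

Consider a linear relation among (1.8). Setting $\tau=0$ shows that the last coefficient vanishes. The other coefficients form a direction $z$ along which $d(PH_0^kP)=0$ for every $k$. With $K=PH_0P$,

$$PH_0^2P=K^2+yy^\top,\qquad PH_0^3P=K^3+Kyy^\top+yy^\top K+(u^\top H_0u)yy^\top.$$

We obtain in turn $dK=0$, $dy=0$ and $d(u^\top H_0u)=0$. Thus $dH_0=0$, and

$$0=2\beta^{0\top}(dH_0)z=\mathbb E[(X^\top\beta^0)\ddot\mu(X^\top\beta^0)(X^\top z)^2].$$

Since $s\ddot\mu(s)<0$ for $s\ne0$, we get $z=0$. So injectivity fails only on a null set $\mathcal N$.

Near any point outside $\mathcal N$, the parameter is a smooth function of $p+1$ scalar values of $R$. The points outside $\mathcal N$ that share their $R$ with a point of $\mathcal N$ therefore lie in countably many smooth images of subsets of $\mathcal N$. These images are null.

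Finally, $W$ is analytic on the slice, so its rank is maximal on an open set of full measure. ∎

By Fubini's theorem, almost every $\beta^*\in\mathcal B$ has both properties. We prove Theorem 1 for these points.

### 1.3 Estimation

The observer tracks the boundary, removes the tracking bias, and correlates second differences. The last step is a form of pre-averaging (Jacod et al., 2009).

Let $n=\lceil n_T\rceil$ and $b=C_1\log T/n$, with $C_1$ large. Choose a scale $h\in\{1,\alpha_Tn\}$, and put $m=h/\alpha_T$ and $\tau_t=\sum_{s\le t}\alpha_s$. For a smooth $g$ with compact support in $(0,\infty)$, define

$$g_{k,t}=g\Big(\frac{\tau_t-\tau_{\lceil T/2\rceil}}h-k\Big),\qquad \omega_{k,t}(g)=\frac{t(g_{k,t+2}-2g_{k,t+1}+g_{k,t})}{\alpha_T\sqrt m}.$$

Each window has length $O(m)$. We use the $N\asymp T/m$ indices $k\ge0$ whose windows end before $T$.

---

**Algorithm 1: Boundary statistics from the decision log**

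**Input:** $(X_t,A_t)_{t\le T}$, scale $h$, test functions $g,\tilde g$

**for** $t=\lceil T/3\rceil$ **to** $T$ **do**

1. Consider the paths $v(s)=v_0+v_1(s-t)/n$ with $v_0,v_1\in T^{-1}\mathbb Z^p$, $1/2\le|v_0|\le2$ and $|v_1|\le1/8$.
2. Choose one that minimizes the number of $s\in[t-n,t)$ with $A_{s+1}\ne I\{X_{s+1}^\top v(s)>0\}$. Set $\tilde u_t=v_0/|v_0|$.
3. If $t<T$, calculate the following correction, where $+$ denotes the pseudoinverse. Use zero if $\Gamma(\tilde u_t)$ is undefined.
$$\zeta_{t+1}=\frac{2A_{t+1}-1}{2(1-\varepsilon)}\,\Gamma(\tilde u_t)^+X_{t+1}I\{|X_{t+1}^\top\tilde u_t|\le b\}.$$

**end**

Set $U_k(g)=\sum_t\omega_{k,t}(g)(\tilde u_t+\zeta_{t+1})$. Return $\tilde u_T$ and

$$Q(g,\tilde g)=\frac1N\sum_k\Big[U_k(g)U_k(\tilde g)^\top-\sum_t\omega_{k,t}(g)\omega_{k,t}(\tilde g)\zeta_{t+1}\zeta_{t+1}^\top\Big].$$

---

**Lemma 3.** *With probability tending to one, $\max_t|\tilde u_t-u_t|\lesssim\log T/n$.*

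*Proof.* All bounds below hold simultaneously in $t$ with probability tending to one. By (1.7), Azuma's inequality and Lemma 1, the path $s\bar\theta_s/(t|\theta|)$ on $[t-n,t]$ is within

$$C\alpha_Tn^{3/2}\sqrt{\log T}/T\asymp\sqrt{\log T}/n$$

of some candidate $v^*(s)$.

For a fixed candidate, let $q_s$ be its conditional probability of disagreeing with $G_{s+1}$. Let $D_s$ be its mistake indicator minus $I\{A_{s+1}\ne G_{s+1}\}$. Given $\mathcal F_s$, $D_s$ equals $1$ with probability $q_s(1-\varepsilon/2)$ and $-1$ with probability $q_s\varepsilon/2$. With $e^{2\lambda}=(2-\varepsilon)/\varepsilon$, it follows that

$$\mathbb E(e^{D_s}|\mathcal F_s)\le e^{2q_s},\qquad\mathbb E(e^{-\lambda D_s}|\mathcal F_s)\le e^{-cq_s}.$$

There are polynomially many candidates. So, for all of them,

$$c\sum q_s-C\log T\le\sum D_s\le2\sum q_s+C\log T.$$

Compare the minimizer $v$ with $v^*$ and use (1.5). The average angle between $v(s)$ and $v^*(s)$ is $O(\log T/n)$.

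The wedge product $v(s)\wedge v^*(s)$ is a quadratic polynomial, so its norm at $t$ is at most a constant times its average norm on the window. Each path turns by less than $\pi/8$, so the angle at $t$ is acute. That angle is therefore $O(\log T/n)$. ∎

**Proposition 1.** *There are known functions $F_T$ such that, uniformly on compact subsets of $\mathcal B$,*

$$Q(g,\tilde g)=F_T(\beta)+O_p\big(N^{-1/2}\{1+(n/m)^4\log T\}\big).$$

*They converge locally in $C^1$ in the following two cases, with a constant $c_\gamma>0$.*

- *If $h=1$ and $g$ is supported to the right of $\tilde g$, the limit is $F=-c_\gamma\iint g(s)\tilde g(s')\ddot R(s-s')\,ds\,ds'$.*
- *If $h=\alpha_Tn$ and $\tilde g=g$, the limit is $F=c_\gamma W\int g^2$.*

*Proof.* Work on the $\mathcal F_t$-event where $u_t$ is near $u$ and the bound of Lemma 3 holds at $t$. On the support of $X$, the band $|x^\top\tilde u_t|\le b$ then contains the learner's boundary. Hence

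$$\mathbb E(\zeta_{t+1}|\mathcal F_t)=\tfrac12\Gamma(\tilde u_t)^+\{2M(u_t,0)-M(\tilde u_t,b)-M(\tilde u_t,-b)\}=u_t-\tilde u_t+O(b^2).$$

Let $\eta_{t+1}$ be the centered version of $\zeta_{t+1}$ on this event, and zero off it. Its first two conditional absolute moments are $O(b)$.

Now expand $u_t=u+PBS_t/(t|\theta|)+O(|S_t|^2/t^2)$. Summation by parts gives $\sum_t\omega_{k,t}=0$ and

$$\sum_t\omega_{k,t}\frac{S_t}t=\frac1{\alpha_T\sqrt m}\sum_tg_{k,t}(\Delta_t-\Delta_{t-1}).$$

Unroll (1.6) from time $\lfloor T/4\rfloor$. Up to an exponentially small term, the last sum is $\sum_{j>T/4}K_{kj}(\xi_j+\rho_j)$, where

$$K_{kj}(g)=\frac{\alpha_j}{\alpha_T\sqrt m}\Big(g_{k,j}I-\sum_{t>j}g_{k,t}\alpha_tH\Phi_{j,t-1}\Big).$$

Inside window $k$, $|K_{kj}|\lesssim m^{-1/2}$. At distance $i$ before it, $|K_{kj}|\lesssim m^{-1/2}he^{-c\alpha_Ti}$. The row sums are thus $O(\sqrt m)$ and the column sums are $O(m^{-1/2})$, so $\|K\|_{\rm op}\lesssim1$. By (1.4),

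$$|\omega_{k,t}|\lesssim(n/m)^{5/2},\qquad\sum_t|\omega_{k,t}|\lesssim n,\qquad b\|\omega\|_{\rm op}^2\lesssim(n/m)^4\log T.$$

Consequently, with probability tending to one,

$$U_k(g)=\frac{PB}{|\theta|}\sum_jK_{kj}\xi_j+\sum_t\omega_{k,t}\eta_{t+1}+\mathrm{rem}_k,$$

where $\|\mathrm{rem}_k\|_2\lesssim nb^2+n/T+\alpha_T\sqrt m\lesssim T^{-1/5}$. This remainder is negligible because $N\lesssim T^{1/3}$.

Substitute into $Q$. Each entry becomes a sum of bilinear forms in martingale differences. For such a form, the terms with distinct time indices have second moment at most a constant times the squared Frobenius norm of its matrix, times the two conditional variance bounds. This follows by treating the two triangular parts separately. Since $K$ and $\omega$ have $O(N)$ rows, these terms contribute $O_p(N^{-1/2}\{1+(n/m)^4\log T\})$.

There are three kinds of terms with equal time indices.

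- The products of $\xi_j$ and $\eta_j$ contribute $O_p(b\sqrt n)$.
- The products of $\eta_j$ with itself cancel the subtracted term up to $O_p(nb^2)$.
- Replacing $\xi_j\xi_j^\top$ by $\Sigma$ costs $O_p(N^{-1/2}+\sqrt{\alpha_T})$.

All three errors are $O_p(N^{-1/2})$. This proves the expansion, with

$$F_T(\beta)=\frac1{|\theta|^2}PB\Big[\frac1N\sum_{k,j}K_{kj}(g)\Sigma K_{kj}(\tilde g)^\top\Big]B^\top P.$$

Let $c_\gamma$ be the limiting average of $\alpha_t/\alpha_T$ over the window locations. For $h=1$, the sum over $j$ is a Riemann sum with kernel

$$g(s)I-\int_s^\infty g(x)He^{-(x-s)H}dx=-\int_s^\infty\dot g(x)e^{-(x-s)H}dx.$$

The limit is $c_\gamma\iint\dot g(s)\dot{\tilde g}(s')R(s-s')\,ds\,ds'$, and integration by parts gives the stated form. For $h\to0$, the second part of $K_{kj}$ has squared sum $O(h)$, and the first part gives $c_\gamma W\int g^2$.

The bracket in $F_T$ is polynomial in the entries of $H$ and linear in $\Sigma$. The kernel bounds and the convergence also hold for complex matrices near $H$. Vitali's theorem gives convergence of the derivatives. Finally, $H$, $\Sigma$, $P$ and $|\theta|$ are smooth in $\beta$ by A1. ∎

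*Proof of (a), (d) and the upper bound in (c).* Take $h=1$. If a directional derivative $dR$ is annihilated by all pairs of test functions, then $d\ddot R=0$. Since $dR$ decays at infinity, $dR=0$. By Lemma 2, finitely many pairs therefore make the differential of $(u,F_1,\dots,F_l)$ injective at $\beta^*$.

By $C^1$ convergence, $\Psi_T=(u,F_{T,1},\dots,F_{T,l})$ satisfies $|\Psi_T(\beta)-\Psi_T(\beta')|\ge c|\beta-\beta'|$ on a small ball $\mathcal K$ for large $T$. Define

$$\check\beta=\arg\min_{\beta\in\mathcal K}|(\tilde u_T,Q_1,\dots,Q_l)-\Psi_T(\beta)|.$$

We have $\tilde u_T-u=O_p(T^{-1/2})$, $N\asymp T^{1-\gamma}$ and $(n/m)^4\log T\to0$. This proves (a).

If $r(\beta^*)=p+1$, use $h=\alpha_Tn$ and one nonzero $g$ instead. Then $N\asymp T^{(3-2\gamma)/5}$, which gives the upper bound in (c).

For (d), Lemma 2 shows that the points with the given $(u,R)$ are isolated, so only finitely many lie in $\mathcal K'$. Take countably many pairs that determine $R$, and put

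$$\hat d(\beta)=|\tilde u_T-u(\beta)|+\sum_i2^{-i}\min\{1,|Q_i-F_i(\beta)|\}.$$

At the true parameter, $\hat d\to0$ in probability, uniformly on $\mathcal K'$. If $\epsilon_T\to0$ slowly enough, $\{\beta\in\mathcal K':\hat d(\beta)\le\epsilon_T\}$ contains the finite set with probability tending to one. By compactness it converges to that set. ∎

### 1.4 Lower bounds

**Proposition 2.** *Fix $\beta\in\mathcal B$ and let $\beta'=\beta'_T$ lie on its slice. Put $\delta=|\beta'-\beta|$ and $\delta_1=|W(\beta')-W(\beta)|$, and suppose that*

$$\mathcal D=\delta^2T^{1-\gamma}+\delta_1^2T^{1-\nu}\le1.$$

*Then the laws of the two decision logs are within $C\mathcal D^{1/4}+o(1)$ in total variation.*

This implies the rest of Theorem 1. In (b), the constant rank theorem gives a curve through $\beta^*$ on which $u$ and $W$ are constant. Take $\beta'$ on it with $\delta=cT^{-(1-\gamma)/2}$. In (c), take any $\beta'$ on the slice with $\delta=cT^{-(1-\nu)/2}$, and note that $\delta_1\lesssim\delta$. For small $c$ the distance is eventually at most $1/2$, and Le Cam's two-point argument applies.

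To prove the proposition, we perturb the second learner's outcomes slightly so that its boundary follows that of the first. Steering by a change of measure is the idea of asymptotic coupling (Hairer, 2002). We need three tools.

**T1.** Suppose two laws are built from successive kernels. Let $\mathcal H$ be the expected sum, under the first law, of the squared Hellinger distances $\int(\sqrt f-\sqrt{f'})^2$ between corresponding kernels. Then the total variation distance is at most $3\sqrt{\mathcal H}$.

Bounds of this type are due to Kabanov, Liptser and Shiryaev (1986). For a proof, let $\varrho$ be the square root of the likelihood ratio, stopped on leaving $[1/2,3/2]$. Then $\mathbb E(1-\varrho)^2\le2-2\mathbb E\varrho\le3\mathcal H/2$, and the distance is at most $2\mathbb E|1-\varrho|$.

**T2** (Zaitsev, 1987, with Strassen's theorem). Let $Z$ be a sum of independent centered vectors of norm at most $\tau$. For each $x>0$, $Z$ can be coupled with a centered Gaussian vector $Z^*$ of the same covariance so that $\mathbb P(|Z-Z^*|>x\tau)\le Ce^{-cx}$. The constants depend only on the dimension.

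**T3.** Let $z_{i+1}=\mathsf A_iz_i+m_i+d_i$, with deterministic $|\mathsf A_i|\le1-r_i$ and martingale differences $m_i$. Suppose that

$$\|z_0\|_4\le b_0,\qquad\|m_i\|_4\le\sqrt{r_i}\,b_i,\qquad\|d_i\|_4\le r_ib_i,\qquad b_{i+1}\ge(1-r_i/4)b_i.$$

Then $\|z_i\|_4\lesssim b_i$. To see this, unroll the recursion and apply the Burkholder and triangle inequalities.

*Proof of Proposition 2.* Fix a large $t_0$. We let $T\to\infty$ first and $t_0\to\infty$ afterwards; constants do not depend on $t_0$. Define blocks by $t_{i+1}=t_i+\ell_i$, with $\ell_i=\lfloor t_i^{1/3}\rfloor$. Within block $i$, abbreviate $\ell=\ell_i$, $\alpha=\alpha_{t_i}$ and $n=n_{t_i}$. Put $\varsigma=(\gamma-2/3)/10$. Primes refer to the second learner.

**Step 1: Fixing the policy within a block.** For $t_i<t\le t_{i+1}$, replace $\bar\theta_{t-1}$ in the decision rule by

$$\tilde\theta_t=\theta+\frac{B\{S_{t_i}+(t-1-t_i)\Delta_{t_i}\}}{t-1}.$$

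By (1.5), (1.7) and Lemma 1, the probability that this ever changes a decision is at most

$$C\sum_{t>t_0}(\alpha_tt^{-1/2}+t^{-2})\lesssim t_0^{-c}.$$

We work with these modified learners from now on. The *design* $(X_t,G_t,A_t)$ of a whole block can now be drawn before its outcomes.

Lemma 1 still applies. So, except with probability $O(t_0^{-1})$, each learner satisfies

$$|\Delta_{t_i}|\le\sqrt\alpha\,t_i^\varsigma,\qquad|S_{t_i}|\le t_i^{1/2+\varsigma}\qquad\text{for all }i.\tag{1.9}$$

Write $v_t=\tilde\theta_t/(u^\top\tilde\theta_t)$.

**Step 2: Splitting the observation law.** Choose nonnegative functions $\psi_0,\psi_1,\dots$ that vanish on $(-\infty,0]$ and satisfy $\sum_j\psi_j^2=1$ on $(0,\infty)$. We require that $\psi_j$ is $C2^j$-Lipschitz, that $\psi_0=1$ on $[1,\infty)$, and that $\psi_j$ is supported in $[0,2^{1-j}]$ for $j\ge1$. Sines and cosines on dyadic intervals give such a family.

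For $v$ near $u$, let $f_j^v(x,a)=\psi_j(n(2a-1)x^\top v)^2$. We regard this as a density with respect to the law of $X$ times counting measure, with mass $m_j^v$. The sum of the $f_j^v$ is the density of $(X,I\{X^\top v>0\})$.

Put $q_j=C_02^{2-j}/n$ for $j\ge1$ and $q_0=1-\sum_{j\ge1}q_j$. Then $m_j^v\le q_j/2$ for $j\ge1$, by (1.5). Define probability densities

$$k_0^v=f_0^v/m_0^v,\qquad k_j^v=f_j^v/q_j+(1-m_j^v/q_j)k_0^v\quad(j\ge1).$$

They satisfy $\sum_jq_jk_j^v=\sum_jf_j^v$, and the weights $q_j$ do not depend on $v$. We may therefore draw independent labels $J_t\sim(q_j)$ *in advance*, and generate $(X_t,G_t)$ from $k_{J_t}^{v_t}$. When $\tilde\theta_t$ is far from $\theta$, we use the unsplit law for every label.

The squared Hellinger distances satisfy

$$d_H^2(k_0^v,k_0^{v'})\lesssim n|v-v'|^2,\qquad d_H^2(k_j^v,k_j^{v'})\lesssim\min\{1,4^jn^2|v-v'|^2\}.\tag{1.10}$$

For the first bound, $\sqrt{f_0^v}$ and $\sqrt{f_0^{v'}}$ differ by $O(\min\{1,n|v-v'|\})$, on a set of measure $O(1/n+|v-v'|)$. For the second, $\sqrt{f_j^v/q_j}$ is $C2^jn$-Lipschitz in $L^2$, because its support has measure $O(q_j)$. Its norm $\sqrt{m_j^v/q_j}$ is therefore Lipschitz with the same order of constant, and so is $\sqrt{1-m_j^v/q_j}$. Subadditivity of $d_H^2$ completes the bound.

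**Step 3: Coupling one block.** Put

$$f_t=w_t\frac{\alpha_t}\alpha\Big(1,\frac{t_{i+1}-t+1}\ell\Big)\otimes\phi_t,\qquad(\Xi^1,\Xi^2)=\frac1{\sqrt\ell}\sum_{t=t_i+1}^{t_{i+1}}f_t\{Y_t-\mu(\phi_t^\top\hat\beta_{t-1})\}.$$

Then, exactly,

$$\Delta_{t_{i+1}}=\Delta_{t_i}+\alpha\sqrt\ell\,\Xi^1,\qquad S_{t_{i+1}}=S_{t_i}+\ell\Delta_{t_i}+\alpha\ell^{3/2}\Xi^2.\tag{1.11}$$

We construct a joint law $\mathbb Q$ under which the first learner has its correct law. The second learner copies its first $t_0$ observations, and afterwards copies its designs. Given the design of block $i$, the second learner's outcomes are independent, with means

$$\mu(\phi_t^\top\beta')+|\theta'|\ell^{-1/2}f_t^\top\mathsf G^{-1}(\chi_i,0),\qquad\mathsf G=\ell^{-1}\sum_tf_tf_t^\top.\tag{1.12}$$

The control $\chi_i\in\mathbb R^{2p}$ is chosen in Step 4, from the labels and the past.

We stop the construction in any of the following cases:

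- at time $t_0$, if some block has three or more nonzero labels;
- at the start of a block, if either learner violates (1.9) or $|\chi_i|>1$;
- after drawing a design, if the least eigenvalue of $\mathsf G$ is below a small fixed constant.

After stopping, the learners evolve independently by their correct kernels. The first case has probability $O(\sum_i(\ell/n)^3)=O(t_0^{-1/3})$.

Before stopping, condition on the labels and the past. The design points of a block are then independent. All but at most two have laws within $O(t_i^{-1/2+\varsigma})$, in total variation, of the limiting design law. That limit is the same for $\beta$ and $\beta'$. So block averages of bounded functions are within $O(\ell^{-1/2})$ of their limits in $L^4$.

In particular, $\mathsf G$ is close to a positive definite matrix. By Hoeffding's inequality, the third case has total probability $O(t_0^{-1})$. Otherwise, (1.12) changes each mean by $O(|\chi_i|/\sqrt\ell)$, at a total squared Hellinger cost of $O(|\chi_i|^2)$.

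Let $Z_i=(|\theta|\sqrt\ell)^{-1}\sum_tf_t\{Y_t-\mathbb E(Y_t|\text{design, past, labels})\}$, and define $Z_i'$ in the same way. The iterates move by $O(\alpha\sqrt\ell)$ in $L^4$ within a block. Taylor expansion therefore gives

$$\frac{\Xi}{|\theta|}=Z_i-\sqrt\ell\,(1,\tfrac12)\otimes\frac{H\Delta_{t_i}}{|\theta|}+\mathrm{rem}_i,\tag{1.13}$$

where

$$\|\mathrm{rem}_i\|_4\lesssim\sqrt\alpha\,t_i^\varsigma+\alpha\sqrt\ell\,t_i^{2\varsigma}+\alpha\ell\lesssim\sqrt\alpha\,t_i^\varsigma.$$

The three terms come from the empirical Hessian, the quadratic remainder and the movement within the block. The same expansion holds for the second learner, with $(\chi_i,0)$ added.

Given the design, the covariance of $Z_i$ is within $O(\ell^{-1/2})$, in $L^4$, of

$$\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\otimes\frac\Sigma{|\theta|^2},$$

and likewise for $Z_i'$. By T2 and the Lipschitz property of the matrix square root at a positive definite matrix, each can be coupled with its limiting Gaussian at $L^4$ distance $O(\log t_i/\sqrt\ell)$.

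Let $\Pi=B^\top PB/2$. This is the orthogonal projection onto the coordinates that move the boundary to first order, and we apply it to both halves of $Z_i$. The two limiting covariances differ by $O(\delta)$. Their restrictions to the range of $\Pi$ are linear images of $W$ and $W'$, so they differ by $O(\delta_1)$. Couple the two Gaussians through Cholesky factors, with these coordinates listed first.

Gluing the three couplings gives a joint law of the two outcome vectors such that

$$\|Z_i'-Z_i\|_4\lesssim\bar\delta_i:=\delta+\frac{t_i^\varsigma}{\sqrt\ell},\qquad\|\Pi(Z_i'-Z_i)\|_4\lesssim\sigma_i:=\delta_1+\delta\sqrt{\alpha n}+\frac{t_i^\varsigma}{\sqrt\ell}.\tag{1.14}$$

The outcome spaces are finite, so this law can be chosen measurably. This completes the definition of $\mathbb Q$. Both $Z_i$ and $Z_i'$ are martingale differences, and $\sigma_i\lesssim\bar\delta_i$.

**Step 4: Steering.** All norms in this step are conditional on the labels. After stopping, we set the noise and remainder terms to zero and let the linear recursions continue.

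First, (1.11), (1.13) and T3 give $\|\Delta_{t_i}\|_4\lesssim\sqrt\alpha$. Define

$$D_i=\frac{\Delta'_{t_i}}{|\theta'|}-\frac{\Delta_{t_i}}{|\theta|},\qquad E_i=\frac{S'_{t_i}}{|\theta'|}-\frac{S_{t_i}}{|\theta|}.$$

Write $Z_i'-Z_i=(M_i^1,M_i^2)$. Subtracting the two recursions gives

$$\begin{aligned}D_{i+1}&=(I-\alpha\ell H')D_i+\alpha\sqrt\ell\,(\chi_i+M_i^1+e_i^1),\\E_{i+1}&=E_i+\ell(I-\tfrac12\alpha\ell H')D_i+\alpha\ell^{3/2}(M_i^2+e_i^2).\end{aligned}\tag{1.15}$$

Here $e_i$ collects the remainders and the term in $(H'-H)\Delta_{t_i}$, so $\|e_i\|_4\lesssim\bar\delta_i\sqrt{\alpha\ell}$. The initial values $D_0$ and $E_0$ tend to zero as $T\to\infty$.

By (1.10), the two boundaries must be especially close when a large label occurs. We therefore correct their difference over the horizon

$$\Lambda_i=100t_i^{1/3}+\min\Big\{n_{t_i},\ \min_{t:J_t\ge1}\big(4^{-J_t}n_t+|t-t_i|/200\big)\Big\}.$$

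It satisfies $|\Lambda_{i+1}-\Lambda_i|\le\ell/100$ and $r_i:=\ell/\Lambda_i\le1/100$.

Put $x_i=\Pi D_i$, $s_i=\Pi E_i$, $y_i=x_i+s_i/\Lambda_i$ and $z_i=(y_i,s_i/\Lambda_i)$. Choose the control by

$$\alpha\sqrt\ell\,\chi_i=(1-r_i)y_i-x_i-(s_i+\ell x_i)/\Lambda_{i+1}.$$

Then $\chi_i=\Pi\chi_i$ and $\alpha\sqrt\ell\,|\chi_i|\lesssim r_i|z_i|$. By (1.15), $z_{i+1}=\mathsf A_iz_i+m_i+d_i$, where

$$\mathsf A_i=\begin{pmatrix}1&0\\0&\Lambda_i/\Lambda_{i+1}\end{pmatrix}\begin{pmatrix}1-r_i&0\\r_i&1-r_i\end{pmatrix},\qquad|\mathsf A_i|\le1-r_i/3.$$

The martingale term and the remainder satisfy

$$\|m_i\|_4\lesssim\alpha\sqrt\ell\,\sigma_i,\qquad\|d_i\|_4\lesssim\alpha\ell(\|D_i\|_4+\bar\delta_i\sqrt\alpha).$$

We claim that

$$\|D_i\|_4\lesssim\bar\delta_i\sqrt\alpha,\qquad\|z_i\|_4\lesssim\sigma_i\alpha\sqrt{\Lambda_i}.\tag{1.16}$$

Suppose the first bound holds with constant $C_2\ge1$ up to index $i$. Since $\bar\delta_i\sqrt{\alpha\Lambda_i}\lesssim\sigma_i$, T3 gives the second bound with constant $CC_2$ up to index $i+1$.

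The component $(I-\Pi)D_i$ receives no control. It contracts at rate $c\alpha\ell$, and $x_i$ enters it through a term of size $O(\alpha\ell|x_i|)$. Another application of T3 gives the first bound at $i+1$ with constant $C(1+C_2\sqrt{\alpha_{t_0}n_{t_0}})$. This is at most $C_2$ when $C_2$ and $t_0$ are large, because $\nu<\gamma$. The claim follows by induction.

From (1.16) and the second line of (1.15), we obtain

$$\|\chi_i\|_4^2\lesssim\sigma_i^2r_i,\qquad\|E_i\|_4\lesssim t_i\bar\delta_i\sqrt\alpha.\tag{1.17}$$

**Step 5: Adding the costs.** Define $\mathbb Q'$ like $\mathbb Q$, but draw the second learner's designs and outcomes from its own correct kernels. Draw the remaining variables from their conditional laws under $\mathbb Q$. Under $\mathbb Q'$ the second learner has its correct law. We bound the quantity $\mathcal H$ of T1 for this pair.

The first $t_0$ observations cost $O(t_0\delta^2)=o(1)$. For the controls,

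$$\mathbb E\frac1{\Lambda_i}\lesssim\frac1n+\sum_{j\ge1}\frac{2^{-j}}n\sum_{|k|\le200n}\frac1{1+4^{-j}n+|k|}\lesssim\frac1n\sum_{j\ge1}j2^{-j}.$$

Since $2\varsigma<\nu-2/3$, it follows that

$$\sum_i\mathbb E|\chi_i|^2\lesssim\sum_i\frac{\ell\sigma_i^2}n\lesssim\mathcal D+t_0^{-c}.\tag{1.18}$$

For the designs, put $a_t=(\tilde\theta_t-\theta)/|\theta|$. Then $v_t=u+Pa_t/(1+u^\top a_t)$. Before stopping,

$$|v_t'-v_t|\lesssim\Lambda_i|z_i|/t+|a_t||a_t'-a_t|.\tag{1.19}$$

We insert the two terms into (1.10) separately, using the elementary bound

$$\sum_{j\ge1}q_j\min\{1,4^jn^2x^2\}\lesssim x.\tag{1.20}$$

The first term of (1.19) has conditional $L^2$ norm $O(\sigma_i\alpha\Lambda_i^{3/2}/t)$. If $J_t=0$, it costs $O(\sigma_i^2/n)$ by (1.4). If $J_t=j\ge1$, then $\Lambda_i\lesssim4^{-j}n+\ell$, and we consider two cases.

- When $4^{-j}n\ge\ell$, the cost is $O(\sigma_i^2)$. These labels have total probability $O(1/n)$.
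- When $4^{-j}n<\ell$, (1.20) bounds the expected cost by $O(\alpha\ell^{3/2}/t)=O(t^{-1/2-\gamma})$.

Summing over $t$ gives $O(\mathcal D+t_0^{-c})$.

For the second term, $a_t$ is independent of $J_t$, and $\|a_t\|_4\lesssim t^{-1/2}$ by Lemma 1. By (1.17) and Hölder's inequality, the $L^2$ norm of this term given $J_t$ is $O(\bar\delta_i\sqrt{\alpha/t})$, which is $O(1/t)$. By (1.10) and (1.20), its total cost is at most

$$C\sum_i\ell\,\bar\delta_i\sqrt{\alpha/t_i}\lesssim\delta T^{(1-\gamma)/2}+t_0^{-c}\le\sqrt{\mathcal D}+t_0^{-c}.$$

Thus $\mathcal H\lesssim\sqrt{\mathcal D}+t_0^{-c}+o(1)$. By T1, $\mathrm{TV}(\mathbb Q,\mathbb Q')\lesssim\mathcal D^{1/4}+t_0^{-c}+o(1)$.

Under $\mathbb Q$, the two logs agree unless the construction stops. The probability of stopping is at most

$$Ct_0^{-c}+\sum_i\mathbb E|\chi_i|^2+\mathrm{TV}(\mathbb Q,\mathbb Q'),$$

where the last term transfers (1.9) for the second learner from $\mathbb Q'$ to $\mathbb Q$. Together with Step 1 and (1.18), this bounds the distance between the original logs by $C\mathcal D^{1/4}+Ct_0^{-c}+o(1)$. Let $t_0\to\infty$. ∎

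### Example 1: Linear model

For squared loss, the Hessian does not depend on $\beta$, and the level of the rewards stays hidden. Replace $\mu$ by the identity, and let $Y=\phi^\top\beta$ plus independent nondegenerate Gaussian noise.

**Proposition 3.** *In this model, under A1–A3, no estimator of $\beta^0$ is consistent at every point of a nonempty open subset of $\mathcal B$.*

*Proof.* Compare $\beta$ with $\beta+(z,z)$. After time $k$, the law of the log depends only on their common $\theta$ and on the state $(\Delta_k,S_k)$.

Given the design up to $k$, the state equals $\mathsf LY-(\beta,k\beta)$, where $Y=(Y_1,\dots,Y_k)$ and $\mathsf L$ is linear. Varying $Y_t$ makes the $t$-th update any multiple of $\phi_t$. So $\mathsf L$ is onto when the vectors $(\phi_t,t\phi_t)$ span $\mathbb R^{4p}$.

This event has probability tending to one as $k\to\infty$. Indeed, suppose $(v,v')\ne0$ is orthogonal to the current span. Then $v+tv'\ne0$ at one of the next two times, and at that time $\phi_t^\top(v+tv')\ne0$ with conditional probability at least $\varepsilon/2$.

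The joint density of the design and $Y$ is a Gaussian density in $Y$, times the indicator of a polyhedron, times a factor depending only on the design. Only the Gaussian density depends on the parameter. When $\mathsf L$ is onto, a translation of $Y$ that is linear in $z$ cancels the effect of $z$ on the state. As $z\to0$, the translated densities converge almost everywhere, and hence in total variation by Scheffé's lemma.

Taking $k$ large and then $z$ small makes the two logs closer than $1/2$ in total variation for every $T$. This rules out consistency at both points. ∎

### Example 2: Logistic model

With an intercept and one covariate, $W$ is a single number. By Theorem 1, the four coefficients are locally estimable almost everywhere at the exact minimax rate $T^{-(1-\gamma)/2}$. For $\gamma=3/4$ this is $T^{-1/8}$.

The faster case (c) occurs for every $p\ge4$. Letting $\lambda\to0$ as in Lemma 2, it suffices that $PH_0P$ and its $p$ derivatives in $\beta^0$ be linearly independent. Take $\beta^0$ with nonzero slope, and a law supported on $p+1$ generic points $x_i$. The matrices $Px_ix_i^\top P$ are independent because $p(p-1)/2\ge p+1$. The vectors $(\dot\mu(x_i^\top\beta^0),\ddot\mu(x_i^\top\beta^0)x_i)$ are independent because $\dot\mu/\ddot\mu$ is not affine. The required independence follows, and it persists for nearby laws satisfying A1. For these laws, on an open set of parameters, the exponent at $\gamma=3/4$ improves almost everywhere from $1/8$ to $3/20$.

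## References

- Bibinger, M., Jirak, M. and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.*
- Chen, H. (2019). ODM with SGD. Manuscript.
- Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making via stochastic gradient descent. *J. Amer. Statist. Assoc.*
- Guo, W., Agrawal, K. K., Grover, A., Muthukumar, V. and Pananjady, A. (2022). Learning from an exploring demonstrator: optimal reward estimation for bandits. *AISTATS*.
- Hairer, M. (2002). Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Related Fields*.
- Hüyük, A., Jarrett, D. and van der Schaar, M. (2022). Inverse contextual bandits: learning how behavior evolves over time. *ICML*.
- Jacod, J., Li, Y., Mykland, P., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.*
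- Kabanov, Yu., Liptser, R. and Shiryaev, A. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields*.
- Kong, Y., Zhang, X. and Shen, W. (2026). Inverse contextual bandits without rewards: learning from a non-stationary learner via suffix imitation. arXiv:2603.03778.
- Petriconi, M., Menet, N. and Vernade, C. (2026). Learning from a bandit learner. arXiv:2610.26103.
- Ramponi, G., Drappo, G. and Restelli, M. (2020). Inverse reinforcement learning from a gradient-based learner. *NeurIPS*.
- Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*.
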